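# Capped Dominance: The Computational Cost of Learning the Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the tail of a loss distribution can be controlled with a given amount of computation. For convex losses with values in $[0,1]$ on a convex body in $\mathbb R^d$, the answer is a relation that we call $m$-capped dominance. It runs from first-order stochastic dominance ($m=1$) to second-order dominance ($m=\infty$).

Given $m\ge2$ and a benchmark law that some decision attains, we find a decision whose loss law is $m$-capped dominated by the benchmark, up to a fixed relative error and an additive error $\epsilon$. The running time is $\exp(O(d\log(1/\epsilon)/m))$ times a polynomial. Conversely, for benchmarks supported in a small fixed fraction of the loss range, every law in this relation can be forced, up to a fixed relative error, on any algorithm making $o(\exp(cd/m))$ first-order queries. For losses given by programs and $m=d^a$ with $0<a<1$, we also prove NP-hardness under randomized reductions, and a nearly matching time bound under the randomized exponential time hypothesis.

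Polynomial time thus reaches $m$ of order $d\log(1/\epsilon)$. In contrast, $f$-divergence robust optimization guarantees nothing beyond $m=\infty$, even in one dimension.

## 1. Introduction

A decision that has to be reliable is judged by how often its loss is large. To obtain such decisions, Duchi & Namkoong (n.d.) proposed the robust problem

$$
\operatorname*{minimize}_{x\in X}\ \sup_P\big\{\mathbb E_P[\ell(x;\xi)] : D_f(P\|P_0)\le\rho\big\}. \tag{1}
$$

For convex losses this problem is convex, and it emphasizes large losses. It is still a surrogate for the tail probabilities themselves. We ask how well any procedure can control those probabilities, and whether problem (1) does as well as an efficient procedure can.

Suppose that some decision has a known loss law $F$. For laws $G,F$ on $[0,1]$ and $m\in[1,\infty]$, write $G\preceq_m F$ if there are jointly distributed $Y\sim G$ and $Z\sim F$ with

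$$
Y\le \mathbb E[\,Z\wedge mY\mid Y\,]\quad\text{almost surely}. \tag{2}
$$

Here $\wedge$ denotes the minimum, and the cap is omitted when $m=\infty$. We show that the laws $G\preceq_mF$ are the worst-case outcomes of an optimal procedure with a budget of $Q$ queries, where

$$
m\approx \frac{d}{\log Q}.
$$

Theorems 1 and 2 show that some such $G$ can always be achieved. Theorems 3 and 4 show that every such $G$ can be forced. The bounds allow a relative error $\delta$, and the upper bounds also allow small additive errors. The query exponents differ by a logarithm of the precision and by factors depending on $\delta$. The lower bounds require $F$ to be supported on $[0,\delta^2/4]$. Since the results concern whole loss laws, they apply, with these errors, to every criterion that increases with the loss.

Much is now known about the sample complexity of problem (1) (Duchi & Namkoong, 2021; Li, 2026; Aigner-Horev et al., 2026) and about solving it at scale (Levy et al., 2020). Matching a benchmark in second-order dominance is also a convex problem (Dentcheva & Ruszczyński, 2003). For a single tail probability, the standard convex surrogate is conditional value-at-risk (Nemirovski & Shapiro, 2006), refined by Jiang & Xie (2022) and Chen & Jiang (2026).

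The closest earlier results concern one threshold. The least number of violated linear constraints can be approximated within a factor $d+1$, and almost-polynomial factors are hard (Amaldi & Kann, 1998). The scenario method loses a similar factor for convex constraints (Calafiore & Campi, 2005). Resampling until no outlier is drawn trades time against this factor (Kearns & Li, 1993; Berman & Karpinski, 2002), and we use that idea. Our results treat all thresholds at once, retain the guarantees of convex surrogates, and come with a lower bound for each pair of laws. Müller et al. (2017) study a different interpolation between the two dominance orders, motivated by preferences.

Throughout, $X\subset\mathbb R^d$ is a convex body, and each $\ell(\cdot;\xi):X\to[0,1]$ is convex and subdifferentiable. A *pass* at $x$ returns the value and a subgradient of every scenario's loss at $x$. For running times, $X$ is given by a membership oracle with known inner and outer balls, and the logarithm of the ratio of their radii counts toward the input size. We write $\bar F(s)=F((s,\infty))$.

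## 2. Capped Dominance

The relation $\preceq_m$ weakens as $m$ grows. At $m=1$, condition (2) says that $Y\le Z$, which is first-order dominance. At $m=\infty$ it is the increasing convex order, or second-order dominance (Strassen, 1965).

For $Y\sim G$, let

$$
\mathcal R_{f,\rho}(G)=\sup\{\mathbb E[LY]: L\ge0,\ \mathbb EL=1,\ \mathbb Ef(L)\le\rho\}
$$

be the robust risk appearing in (1).

**Lemma 1.** *Let $Y\sim G$ and $Z\sim F$ satisfy (2).*

*(a) $\mathcal R_{f,\rho}(G)\le\mathcal R_{f,\rho}(F)$ for every $f$ and $\rho\ge0$.*

*(b) For $0\le u<s$,*

$$
\mathbb P(Y>s)\le\frac{\mathbb E[(Z-u)_+\wedge ms]}{s-u}. \tag{3}
$$

*(c) If $m<\infty$, then $\mathbb P(Y>0)\le m\,\mathbb P(Z>0)$, and $\mathbb EY^p\le m^{1-p}\,\mathbb EZ^p$ for $0<p<1$.*

**Proof** (a) If $L$ is feasible, Jensen's inequality shows that $L'=\mathbb E[L\mid Y]$ is feasible. Moreover $\mathbb E[LY]=\mathbb E[L'Y]\le\mathbb E[L'Z]$.

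(b) Put $W=(Z-u)_+$. Condition (2) gives $\mathbb E[W\wedge mY\mid Y]\ge Y-u$. On $\{Y>s\}$ we have $W\wedge ms\ge(s/Y)(W\wedge mY)$, and so $\mathbb E[W\wedge ms\mid Y]\ge s-u$. Take expectations.

(c) For the first claim, set $u=0$ in (3) and let $s\downarrow0$. For the second, insert $Z\wedge mY\le Z^p(mY)^{1-p}$ in (2). $\square$

Without the cap, (3) is the Markov bound that convex surrogates provide. With the cap it also gives $\mathbb P(Y>2u)\le2m\,\mathbb P(Z>u)$ for all $u>0$, however large the benchmark's rare losses are. No choice of $f$ and $\rho$ provides this second guarantee.

**Proposition 1.** *Let $G\preceq_\infty F$, where $G$ has positive mean, and let $\delta\in(0,1)$. There is an instance with $d=1$ in which some decision has loss law $F$, while for every $f$ and $\rho\ge0$ the unique solution of (1) has loss $(1-\delta)Y$ with $Y\sim G$.*

**Proof** Let $\xi=(Y,Z)$ satisfy (2), let $X=[0,1]$, and set $\ell(x;\xi)=(1-x)(1-\delta)Y+xZ$. The decision $x=1$ has law $F$. Since $\mathbb E[\ell(x;\xi)\mid Y]\ge(1-\delta+\delta x)Y$, Lemma 1(a) bounds the robust risk at $x$ below by $(1-\delta+\delta x)\mathcal R_{f,\rho}(G)$. Equality holds at $x=0$, and $\mathcal R_{f,\rho}(G)\ge\mathbb EY>0$. $\square$

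For example, take $F=\mathrm{Bernoulli}(\alpha)$, $Y=\alpha$ and $\delta=1/2$. Every robust solution then suffers loss $\alpha/2$ on every input, although another decision has zero loss with probability $1-\alpha$.

## 3. Solving the Empirical Problem

Fix scenarios $\xi_1,\dots,\xi_n$ with empirical distribution $\hat P_n$. We describe the goal by a *specification*

$$
\mathcal F=\Big\{F:\int\psi_j\,dF\le c_j,\ j=1,\dots,J\Big\},
$$

where the $\psi_j$ are nondecreasing but need not be convex. We assume that the empirical loss law of some unknown $x^\star\in X$ belongs to $\mathcal F$.

Our procedure combines exponential weights on $X$ (Cover, 1991) with approximate centroids (Bertsimas & Vempala, 2004). We use the following consequence of Borell's lemma (Borell, 1974). There is a universal $\kappa\in(0,1]$ such that $\mathbb E|W|\ge\kappa(\mathbb EW^2)^{1/2}$ for every real log-concave random variable $W$. Fix $\delta,\epsilon\in(0,1/2]$, and put $b=4/\kappa$ and $\eta=\delta/(16b^2)$.

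**Lemma 2.** *If $W$ is log-concave with standard deviation $\sigma$ and $|\mathbb EW|\le\eta\sigma$, then*

$$
\mathbb E\,e^{-\eta(1+W)_+}\le e^{-\eta(1-\delta/8)}.
$$

**Proof** We find $W'$ with $0\le W'\le(1+W)_+$, $\mathbb EW'\ge1-\eta b$ and $\mathbb EW'^2\le2b^2$.

If $\sigma\le b$, take $W'=(1+W)_+$. Its mean is at least $1-\eta b$, and its second moment is at most $(1+\eta b)^2+b^2\le2b^2$.

If $\sigma>b$, take $W'=bW_+/\sigma$. Then

$$
\mathbb EW'=\frac b{2\sigma}(\mathbb E|W|+\mathbb EW)\ge\frac b2(\kappa-\eta)\ge1,
\qquad \mathbb EW'^2\le b^2(1+\eta^2)\le 2b^2 .
$$

In both cases, the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives $\mathbb Ee^{-\eta W'}\le1-\eta(1-2\eta b^2)=1-\eta(1-\delta/8)$. $\square$

Define

$$
\theta=\frac{\delta\epsilon}8,\qquad
T=\Big\lceil\frac{8d\log(1/\theta)}{\eta\delta}\Big\rceil=O\Big(\frac d{\delta^2}\log\frac1{\delta\epsilon}\Big). \tag{4}
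$$

Let the grid $\Gamma$ consist of $0$ and the points $\theta(1+\delta/4)^j\le1$ for $j\ge0$. Let $\mathcal K$ be the polytope of tuples $(\nu_1,\dots,\nu_n)$ of laws on $\Gamma$ whose average lies in $\mathcal F$. A *trial* performs the following steps for $t=1,\dots,T$.

1. Let $\mu_t$ have density proportional to $\exp(-\eta\sum_{s<t}g_s)$ on $X$, with mean $\bar x_t$ and covariance $\Sigma_t$. Choose $x_t\in X$ so that, with conditional probability at least $1-\delta/(8T)$,

$$
\|\Sigma_t^{-1/2}(x_t-\bar x_t)\|_2\le\eta. \tag{5}
$$

2. Make a pass at $x_t$. Put $y_i=(1-\delta)\ell(x_t;\xi_i)\mathbf 1\{\ell(x_t;\xi_i)>\epsilon\}$ and $S=\{i:y_i>0\}$. If $S$ is empty, return $x_t$.

3. Solve the following game by linear programming, where $w$ ranges over probability vectors on $S$. If its value is at least $1$, return $x_t$.

$$
\min_w\ \max_{\nu\in\mathcal K}\ \sum_{i\in S}w_i\int\Big(\frac z{y_i}\wedge m\Big)\,d\nu_i(z). \tag{6}
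$$

4. Otherwise draw $i_t$ from a minimizing $w$. With $\nabla_t$ the subgradient of $\ell(\cdot;\xi_{i_t})$ at $x_t$, set

$$
g_t(x)=\Big(1+\frac{\langle\nabla_t,x-x_t\rangle}{\ell(x_t;\xi_{i_t})}\Big)_+ .
$$

We repeat independent trials until one returns a point.

**Theorem 1.** *Let $3/2\le m<\infty$, and suppose that some decision meets the specification. Each trial returns a point with probability at least $(\delta/8)\,6^{-T/m}$. For any returned point $x$, the law under $\hat P_n$ of*

$$
(1-\delta)\,\ell(x;\xi)\,\mathbf 1\{\ell(x;\xi)>\epsilon\}
$$

*is $\preceq_mF$ for some $F\in\mathcal F$ supported on $\Gamma$. The expected number of passes is at most $8T\delta^{-1}6^{T/m}$. The work per pass is polynomial in the input size, $1/\delta$ and $\log(1/\epsilon)$.*

In particular, the choice $m=T$ gives expected polynomial time.

**Proof** Let $z_i$ be $\ell(x^\star;\xi_i)$ rounded down to $\Gamma$. The $\psi_j$ are nondecreasing, so the point masses at $z_1,\dots,z_n$ form an element of $\mathcal K$.

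*Correctness.* The claim is immediate if $S$ is empty. If the value of (6) is at least $1$, the minimax theorem gives $\nu\in\mathcal K$ with $\int(z\wedge my_i)\,d\nu_i(z)\ge y_i$ for every $i$. Draw $I$ uniformly from $\{1,\dots,n\}$, and take $Y=y_I$ and $Z\sim\nu_I$. This pair satisfies (2).

*Trials that do not return.* Put $r_t=z_{i_t}/y_{i_t}$ if round $t$ reaches step 4, and $r_t=0$ otherwise. Suppose that a trial completes all $T$ rounds without returning and that (5) holds in each. Let

$$
\Psi_t=\frac1{\operatorname{vol}X}\int_X\exp\Big(-\eta\sum_{s\le t}g_s(x)\Big)dx .
$$

Affine images of $\mu_t$ are log-concave. By (5) and the Cauchy–Schwarz inequality, Lemma 2 applies to $W=\langle\nabla_t,x-x_t\rangle/\ell(x_t;\xi_{i_t})$ with $x\sim\mu_t$. Since $\Psi_t/\Psi_{t-1}=\mathbb E_{\mu_t}e^{-\eta g_t}$, we obtain $\Psi_T\le e^{-\eta(1-\delta/8)T}$.

The set $(1-\theta)x^\star+\theta X$ has relative volume $\theta^d$. On this set, convexity gives

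$$
\ell(x;\xi_i)\le\ell(x^\star;\xi_i)+\theta\le(1+\delta/4)z_i+2\theta .
$$

Because $\ell(x_t;\xi_{i_t})>\epsilon$, on the same set we have

$$
g_t(x)\le\frac{\ell(x;\xi_{i_t})}{\ell(x_t;\xi_{i_t})}\le(1-3\delta/4)r_t+\delta/4 .
$$

Comparing the resulting lower bound on $\Psi_T$ with the upper bound yields

$$
(1-\delta/8)T\le\frac{d\log(1/\theta)}\eta+(1-3\delta/4)\sum_tr_t+\frac{\delta T}4 .
$$

By (4), it follows that

$$
\sum_tr_t\ge\frac{1-\delta/2}{1-3\delta/4}\,T\ge\frac T{1-\delta/4}. \tag{7}
$$

*Change of measure.* Whenever step 4 is reached, $\sum_iw_i\big((z_i/y_i)\wedge m\big)<1$. The set $\{i:z_i/y_i\le m\}$ therefore has $w$-probability at least $1-1/m$. The conditional mean of $z_i/y_i$ on this set is at most $1$, because the sum just displayed is a convex combination of that mean and $m$.

Let $\tilde{\mathbb P}$ be the law of a trial in which each $i_t$ is drawn from $w$ conditioned on this set. Then $\tilde{\mathbb E}\sum_tr_t\le T$. By Markov's inequality, (7) has $\tilde{\mathbb P}$-probability at most $1-\delta/4$. Condition (5) fails in some round with $\tilde{\mathbb P}$-probability at most $\delta/8$. Hence the trial returns with $\tilde{\mathbb P}$-probability at least $\delta/8$. Finally, every event $A$ satisfies

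$$
\mathbb P(A)\ge(1-1/m)^T\,\tilde{\mathbb P}(A)\ge6^{-T/m}\,\tilde{\mathbb P}(A).
$$

*Running time.* Only step 1 needs comment. For the average of $M$ independent draws from $\mu_t$, the squared left side of (5) has mean $d/M$. It therefore suffices to average $M=\lceil16Td/(\delta\eta^2)\rceil$ draws, each accurate to $\delta/(16TM)$ in total variation.

For convex $U:X\to[0,B]$, the density proportional to $e^{-U}$ can be sampled to total variation $\beta$ in time polynomial in the input size, $\log B$ and $1/\beta$ (Lovász & Vempala, 2006). Here $U=\eta\sum_{s<t}g_s\le T/\epsilon$ is known explicitly, so sampling requires no passes. $\square$

## 4. Convergence to the Population

We now let $\xi_1,\dots,\xi_n$ be an i.i.d. sample from $P_0$. Rare tails call for relative deviation bounds, and we record a standard one.

**Lemma 3.** *Let $S$ be the tail function of a real law, and let $\hat S$ be its empirical version from $n$ i.i.d. draws. For $\tau,a\in(0,1]$, with probability at least $1-(10/a)e^{-n\tau a/4}$,*

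$$
\hat S\le(1+\tau)S+a\quad\text{and}\quad S\le(1+\tau)\hat S+a\quad\text{everywhere}.
$$

**Proof** By the quantile transform, it suffices to compare each $p\in[0,1]$ with the fraction $\hat p$ of $n$ uniform variables below $p$. We have $\mathbb Ee^{\lambda n\hat p}\le\exp(np(e^\lambda-1))$. Taking $\lambda=\log(1+\tau)$ and $\lambda=-\tau$ shows that each of the events $\hat p>(1+\tau)p+a/2$ and $p>(1+\tau)\hat p+a/2$ has probability at most $e^{-n\tau a/4}$. Take a union bound over a grid of mesh at most $a/4$ with at most $5/a$ nonzero points, and interpolate by monotonicity. $\square$

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $2\le m<\infty$ and $\delta,\epsilon,\alpha,\beta\in(0,1/2]$, and define $T$ by (4). Let $F$ be a given law on $[0,1]$, and suppose that some $x^\star$ satisfies $P_0(\ell(x^\star;\xi)>s)\le\bar F(s)$ for all $s$. If*

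$$
n\ge\frac C{\alpha\delta^2}\Big(d\log\frac1\epsilon+m\log\frac m{\alpha\delta\beta}\Big),
$$

*then a procedure making at most $CT\delta^{-1}e^{CT/m}\log(1/\beta)$ passes, with polynomial work per pass, returns $\hat x$ with the following guarantee. With probability at least $1-\beta$, there is $G\preceq_mF$ such that*

$$
P_0\big(\ell(\hat x;\xi)>(1+\delta)s+\epsilon\big)\le(1+\delta)\bar G(s)+\alpha\qquad\text{for all }s\ge0. \tag{8}
$$

**Proof** Put $\tau=\delta/6$, $a=\alpha\tau/(4m)$ and $m_0=(1-\tau)m$. Apply Theorem 1 with $(m_0,\tau,\epsilon/2)$ in place of $(m,\delta,\epsilon)$. Use the specification

$$
F'([z,1])\le(1+\tau)F([z,1])+a\qquad\text{for every }z\text{ in the grid}.
$$

By Lemma 3, $x^\star$ meets it except with probability $\beta/4$. In that case some trial returns a point $x'$ within the stated budget, except with probability $\beta/4$.

We obtain a pair $(Y',Z')$ satisfying (2) with cap $m_0$. The variable $Y'$ is a function of $\xi\sim\hat P_n$ with $\ell(x';\xi)\le Y'/(1-\tau)+\epsilon/2$. Since $Z'$ lies on the grid, $\mathbb P(Z'>s)\le(1+\tau)\bar F(s)+a$ for all $s$.

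We first remove the slack from the benchmark, enlarging the probability space as needed. Let $A$ be an event of probability $a$ on which $Z'$ takes its largest values, with ties broken at random. Let $B$ be an independent Bernoulli variable with mean $1/(1+\tau)$. The tail of $BZ'\mathbf 1_{A^c}$ is at most $\bar F$, so there is $Z\sim F$ with $Z\ge BZ'\mathbf 1_{A^c}$. Define

$$
E=\{\mathbb P(A\mid Y')\le\tau/m\},\qquad Y=(1-\tau)Y'B\,\mathbf 1_E .
$$

On $E\cap\{B=1\}$ we have $mY=m_0Y'$, and so

$$
\mathbb E[Z\wedge mY\mid Y',B]\ge Y'-m_0Y'\,\mathbb P(A\mid Y')\ge Y .
$$

Elsewhere $Y=0$. The law $G$ of $Y$ therefore satisfies $G\preceq_mF$. Markov's inequality gives $\mathbb P(E^c)\le\alpha/4$, whence

$$
\mathbb P\big((1-\tau)Y'>s\big)\le(1+\tau)\bar G(s)+\alpha/4 .
$$

Now return $\hat x=(1-\epsilon/2)x'+(\epsilon/2)x''$, where $x''$ is uniform on $X$. Convexity gives $\ell(\hat x;\xi)\le\ell(x';\xi)+\epsilon/2$. Since $(1-\tau)^2(1+\delta)\ge1$,

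$$
\hat P_n\big(\ell(\hat x;\xi)>(1+\delta)s+\epsilon\big)\le(1+\tau)\bar G(s)+\alpha/4 .
$$

Given the sample, $\hat x$ has density at most $(2/\epsilon)^d$ relative to the uniform law on $X$. The conclusion of Lemma 3, with additive error $\alpha/2$, thus fails for the losses at $\hat x$ with probability at most

$$
(2/\epsilon)^d(20/\alpha)e^{-n\tau\alpha/8}\le\beta/4 .
$$

When it holds, (8) follows. The remaining $\beta/4$ allows $x''$ to be sampled approximately. $\square$

## 5. Lower Bounds

We next show that the set of laws in (8) cannot be substantially reduced. Fix $\delta\in(0,1/2]$ and $1\le m<\infty$, and put

$$
\gamma=\delta^2/4,\qquad R=\lceil2m/\delta\rceil .
$$

Let $Y\sim G$ and $Z\sim F$ satisfy (2), with $F$ supported on $[0,\gamma]$. Then $Y\le\gamma$ as well. We will force the output $x$ of an algorithm to satisfy

$$
P_0\big(\ell(x;\xi)>(1-\delta)s\big)\ge(1-\delta)\bar G(s)\qquad\text{for all }s\ge0. \tag{9}
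$$

Let $X$ be the product of $V$ probability simplices with $R$ vertices each, so that $X$ has dimension $V(R-1)$. We identify its vertices with strings $u\in[R]^V$. For $\sigma\in[0,1]^{V\times R}$ and a set $\mathcal U$ of vertices, define

$$
A_\sigma(x)=\frac1V\sum_{v,j}\sigma_{vj}\Big(\frac1R-x_{vj}\Big),
$$

$$
H_{\mathcal U}(x)=\max\big\{A_\sigma(x):\sigma\in[0,1]^{V\times R},\ A_\sigma(u)\le\gamma\text{ for all }u\in\mathcal U\big\}-\gamma. \tag{10}
$$

The choice $\sigma=0$ is always feasible.

A scenario is $\xi=(v,Y,U)$ with independent components, where $v$ is uniform on $[V]$ and $U$ is uniform on $[0,1)$. Let $F_y^{-1}$ be the right-continuous quantile function of $Z$ given $Y=y$. Set

$$
z_j=F_Y^{-1}\big((U+j/R)\bmod1\big),\qquad
\ell_{\mathcal U}(x;\xi)=\max\Big\{\sum_{j=1}^Rx_{vj}z_j,\ H_{\mathcal U}(x)\Big\}.
$$

These losses are convex and take values in $[0,1]$. The law $P_0$ does not depend on $\mathcal U$.

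If $(Y,Z)$ is uniform on a list of $M$ pairs, we may take $P_0$ uniform on $VRM$ scenarios. Indeed, when $y$ occurs $M_y$ times in the list, the vector $z$ depends on $U$ only through $\lfloor RM_yU\rfloor$.

**Lemma 4.** *Every $u\in\mathcal U$ has loss law $F$. If $\mathcal U$ is empty, every $x\in X$ satisfies (9).*

**Proof** For $u\in\mathcal U$ we have $H_{\mathcal U}(u)\le0$. The loss at $u$ is therefore $z_{u_v}$, which has law $F$.

If $\mathcal U$ is empty, then $H_{\mathcal U}(x)=D(x)-\gamma$, where

$$
D(x)=\frac1V\sum_{v,j}\Big(\frac1R-x_{vj}\Big)_+ .
$$

When $D(x)\ge2\gamma$, the loss is at least $\gamma\ge Y$ and (9) follows.

Suppose instead that $D(x)<2\gamma$, and condition on $Y=y>0$. Each interval $[k/R,(k+1)/R)$ contains exactly one of the points $(U+j/R)\bmod 1$. The average $\bar z$ of the $z_j$ therefore satisfies

$$
\bar z\ge\int_0^{1-1/R}F_y^{-1}(t)\,dt\ge\mathbb E[Z\wedge my\mid Y=y]-\frac{my}R\ge(1-\delta/2)y .
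$$

Shifting $U$ by $1/R$ permutes the $z_j$ cyclically, so $\mathbb E[z_j/\bar z\mid Y=y]=1$ for each $j$. Moreover,

$$
\sum_jx_{vj}z_j\ge\bar z(1-\Delta),\qquad\text{where }\Delta=\sum_j\Big(\frac1R-x_{vj}\Big)_+\frac{z_j}{\bar z}.
$$

The conditional mean of $\Delta$ is $D(x)<\delta^2/2$. Thus $\Delta\le\delta/2$ with conditional probability at least $1-\delta$. In that event the loss is at least $(1-\delta)y$, which proves (9). $\square$

For the query bound we hide one vertex, as in oracle lower bounds for the radii of convex bodies (Brieden et al., 2001). The algorithm may know $P_0$, and a pass reports on every $\xi$, so the bound covers all sample-based procedures.

**Theorem 3.** *Let $\delta\in(0,1/2]$, $1\le m<\infty$ and $G\preceq_mF$, with $F$ supported on $[0,\delta^2/4]$. For every $d$ and every randomized algorithm making at most $Q\ge1$ passes, there is an instance in dimension $d$ in which some decision has loss law $F$, while the algorithm's output satisfies (9) with probability at least*

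$$
1-(Q+1)\exp\Big(-\frac{\delta^5d}{32m}\Big).
$$

**Proof** Take $V=\lfloor d/(R-1)\rfloor$, and add unused coordinates to reach dimension $d$. If $V=0$, the stated probability is negative. Otherwise $V\ge\delta d/(4m)$.

Let $\mathcal U=\{u\}$ for a uniformly random vertex $u$. For fixed $\sigma$, the quantity $A_\sigma(u)$ averages $V$ independent centered variables, each confined to an interval of length $1$. Hoeffding's inequality gives

$$
\mathbb P(A_\sigma(u)>\gamma)\le e^{-2V\gamma^2}\le e^{-\delta^5d/(32m)} .
$$

The array $\sigma(x)_{vj}=\mathbf 1\{x_{vj}<1/R\}$ maximizes $A_\sigma(x)$ over the whole cube. Whenever it is feasible in (10), let the oracle use it to compute the value and subgradient of $H_{\mathcal U}$. The answer is then the same as for $\mathcal U=\emptyset$.

Run the algorithm on the instance with $\mathcal U=\emptyset$. Its queries and its output are at most $Q+1$ points, independent of $u$. With the stated probability, $A_{\sigma(x)}(u)\le\gamma$ at all of them. In that event the run on $\{u\}$ is identical, and its output has the same losses in both instances. Lemma 4 gives (9). Averaging over $u$ yields a fixed instance. $\square$

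The obstruction persists when the algorithm can inspect a program for the loss. We will let $\mathcal U$ encode the satisfying assignments of a formula. To evaluate (10) efficiently, we need a code whose words violating a given constraint can be listed.

Such codes are the extractor codes of Ta-Shma & Zuckerman (2004). We build one from the code of Parvaresh & Vardy (2005), following the analysis of Guruswami et al. (2009). Encoding witnesses by list-decodable codes goes back at least to Kumar & Sivakumar (1999).

**Lemma 5.** *Fix rational $\gamma,\zeta\in(0,1)$. For $N\ge2$ and $2\le R\le2^N/\gamma$, one can construct in randomized time $(NR)^{O(1)}$ a map $\mathrm{Enc}:\{0,1\}^N\to[R]^V$, computable in time $(NR)^{O(1)}$, with*

$$
V=O\big(N^{1+\zeta}\log^2(NR)\big).
$$

*With probability at least $0.99$, the map has the following property. For every rational $\sigma\in[0,1]^{V\times R}$, all $\omega$ with $A_\sigma(\mathrm{Enc}(\omega))>\gamma$ can be listed in time polynomial in $N$, $R$ and the bit length of $\sigma$.*

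**Proof** Put

$$
K=\lceil16\gamma^{-2}(R\log(5/\gamma)+5)\rceil,\qquad h=\lceil N^\zeta\rceil .
$$

Let $k$ be the least integer with $h^k>4K/\gamma$, and let $q$ be the least power of two with $q\ge4Nhk/\gamma$. Set $\mathcal A=\mathbb F_q^k$, $V'=\lceil16\gamma^{-2}\log|\mathcal A|\rceil$ and $V=qV'$. Since $k=O(\log R)=O(N)$, we have $q\le h^{O(1)}$. Hence $|\mathcal A|\le(h^k)^{O(1)}=(NR)^{O(1)}$, and the bound on $V$ follows.

*Inner code.* Choose a table $\pi:\mathcal A\to[R]^{V'}$ uniformly at random. For $\sigma'\in[0,1]^{V'\times R}$, define $A_{\sigma'}$ with $V'$ in place of $V$. Call $b\in\mathcal A$ *heavy* for $\sigma'$ if $A_{\sigma'}(\pi(b))>\gamma/2$.

Rounding $\sigma'$ down to multiples of $\gamma/4$ changes this quantity by at most $\gamma/4$. There are at most $(5/\gamma)^{V'R}$ rounded arrays. For each of them, the symbols exceed $\gamma/4$ independently, each with probability at most $e^{-V'\gamma^2/8}$. So the probability that some $\sigma'$ has $K$ or more heavy symbols is at most

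$$
(5/\gamma)^{V'R}\big(|\mathcal A|e^{-V'\gamma^2/8}\big)^K\le(5/\gamma)^{V'R}e^{-KV'\gamma^2/16}\le e^{-5}<0.01 .
$$

Assume from now on that this event does not occur.

*Outer code.* Find an irreducible $e\in\m F_q[t]$ of degree $N$, which takes polynomial time in characteristic two (Shoup, 1990). Regard $\omega$ as a polynomial of degree less than $N$ with coefficients in $\{0,1\}$, and let $\omega_j=\omega^{h^j}\bmod e$. For $c\in\mathbb F_q$, put

$$
b_c(\omega)=(\omega_0(c),\dots,\omega_{k-1}(c)),\qquad\mathrm{Enc}(\omega)=\big(\pi(b_c(\omega))\big)_{c\in\mathbb F_q}.
$$

*Decoding.* Split $\sigma$ into $q$ blocks. Compute the set $S_c$ of heavy symbols for block $c$ by enumeration. Each block contributes at most $1$ to the average $A_\sigma$. Therefore $A_\sigma(\mathrm{Enc}(\omega))>\gamma$ implies that $b_c(\omega)\in S_c$ for more than $\gamma q/2$ values of $c$.

Find a nonzero polynomial $\Phi(t,y_0,\dots,y_{k-1})$ that vanishes at every $(c,b)$ with $b\in S_c$, has degree less than $\gamma q/4$ in $t$, and has degree less than $h$ in each $y_j$. This is a homogeneous linear system with fewer than $qK$ equations and at least $\gamma qh^k/4>qK$ unknowns. Divide $\Phi$ by the largest power of $e$ that divides it. This preserves the required zeros, because $e$ has no root in $\mathbb F_q$.

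For each $\omega$ to be listed, $\Phi(t,\omega_0(t),\dots,\omega_{k-1}(t))$ has degree less than $\gamma q/4+Nhk\le\gamma q/2$. It has more roots than this, so it is zero. Consequently $\omega$ is a root of

$$
y\mapsto\Phi\big(t,y,y^h,\dots,y^{h^{k-1}}\big)
$$

over the field $\mathbb F_q[t]/(e)$. This polynomial has degree less than $h^k$. It is nonzero, because distinct monomials in the $y_j$ give distinct powers of $y$ and $e$ does not divide $\Phi$. Its roots can be found in deterministic polynomial time in characteristic two (Berlekamp, 1970). We check each root directly. $\square$

**Theorem 4.** *Fix rational $\delta\in(0,1/2]$ and $\zeta\in(0,1)$. There is a randomized polynomial-time reduction whose input consists of:*

- *a 3-CNF formula on $N\ge2$ variables;*
- *a positive integer $m\le2^N$, written in unary;*
- *a coupling witnessing $G\preceq_mF$, listed as equally likely rational pairs in $[0,\delta^2/4]^2$.*

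*It outputs an instance with finitely many equally likely scenarios, in dimension*

$$
d=O\big(mN^{1+\zeta}\log^2(mN)\big),
$$

*together with a program. With probability at least $0.99$, the program computes exact values and subgradients of the losses in polynomial time, and the following hold. If the formula is satisfiable, some decision has loss law $F$. If it is unsatisfiable, every decision satisfies (9).*

**Proof** Take $\mathrm{Enc}$ from Lemma 5, and let $\mathcal U$ be the set of encodings of satisfying assignments. Lemma 4 gives the two alternatives.

It remains to solve the linear program (10), whose constraints have polynomial bit length. Given $\sigma$ in the cube, list all $\omega$ with $A_\sigma(\mathrm{Enc}(\omega))>\gamma$ and test each against the formula. A satisfying assignment in the list gives a violated constraint. If there is none, $\sigma$ is feasible.

This is a polynomial-time separation oracle. For a rational polytope with such an oracle and constraints of polynomial bit length, an exact optimizer can be found in polynomial time (Grötschel et al., 1988, Theorem 6.4.9). An optimal $\sigma$ gives $H_{\mathcal U}(x)$, and the gradient of $A_\sigma$ is a subgradient of $H_{\mathcal U}$ at $x$. $\square$

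## 6. Examples

We illustrate the tradeoff with two empirical tasks. Fix $a,p\in(0,1)$, and let $c\in[1/d,1/2]$ be given.

- **Reliability.** Some decision has $\hat P_n(\ell>0)\le c$. Find one with $\hat P_n(\ell>1/d)\le d^ac$.
- **Fractional moments.** Some decision has $\mathbb E_{\hat P_n}[\ell^p]\le c$. Find one with $\mathbb E_{\hat P_n}[\ell^p]\le3d^{a(1-p)}c$.

An algorithm must succeed with probability at least $2/3$. The randomized exponential time hypothesis states that 3-SAT has no such algorithm running in time $2^{o(N)}$.

**Corollary 1.** *For large $d$, each task can be solved with $\exp(O(d^{1-a}\log d))$ passes and polynomial work per pass, and each requires $\exp(\Omega(d^{1-a}))$ passes. For losses given by programs, each task is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, neither can then be solved in time $\exp(d^{1-a-\zeta})$ times a polynomial in the input size, for any $\zeta>0$.*

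**Proof** For the upper bounds, use Theorem 1 with $m=d^a$ and $\delta=1/2$, together with Lemma 1(c). Take $\epsilon=1/d$ for reliability. Take $\epsilon=c^{1/p}$ for fractional moments, which gives $\mathbb E[\ell^p]\le c+2^pm^{1-p}c$.

For the lower bounds, take $\delta=1/2$ and an integer $m$ with

$$
13^{1/(1-p)}d^a\le m<d/32. \tag{11}
$$

Let $16Z\sim\mathrm{Bernoulli}(1/m)$ and $Y=1/(16m)$, so that (2) holds. A decision with the law of $Z$ fulfils the two promises, with $c=1/m$ and $c=16^{-p}/m$ respectively. A decision satisfying (9) has loss at least $1/(32m)$ on at least half of the scenarios. By (11), it solves neither task. Theorem 3, with the smallest such $m$, gives the bound on passes.

For running time, we may take $\zeta<1-a$ rational. Apply Theorem 4 with $\zeta/4$ in place of $\zeta$ and $m=\lceil N^b\rceil$, where $b=a(1+\zeta)/(1-a)$. For large $N$,

$$
32m<d\le N^{b+1+\zeta/2}.
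$$

Since $a(b+1+\zeta)=b$, condition (11) holds. Running an algorithm for either task and testing its output against (9) thus decides satisfiability, after repetition. Finally, $d\le N^{(1+\zeta)/(1-a)}$ implies $d^{1-a-\zeta}\le N^{1-\zeta^2}$. $\square$

## 7. Conclusion

For bounded convex losses, we have identified which tail guarantees a given computational budget can buy, up to the stated errors and a logarithmic factor in the exponent. Robust optimization over an $f$-divergence ball guarantees no finite cap. A polynomial-time procedure reaches a cap nearly linear in the dimension, while approximately preserving every robust risk of the benchmark. Reducing the cap to $m$ takes a number of queries exponential in $d/m$.

Two questions remain. We do not know whether the factor $\log(1/\epsilon)$ in the exponent is necessary. Our hard instances also use a polyhedral loss with exponentially many pieces, so the lower bounds do not cover explicitly listed hinge or regression losses, for which a better tradeoff may be possible.

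## References

Aigner-Horev, E., Rosenberg, D., and Weiss, R. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

Amaldi, E. and Kann, V. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

Berlekamp, E. R. Factoring polynomials over large finite fields. *Mathematics of Computation*, 24, 1970.

Berman, P. and Karpinski, M. Approximating minimum unsatisfiability of linear equations. In *SODA*, 2002.

Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *Journal of the ACM*, 51, 2004.

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

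Calafiore, G. and Campi, M. C. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

Chen, R. and Jiang, N. Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957, 2026.

Cover, T. M. Universal portfolios. *Mathematical Finance*, 1, 1991.

Dentcheva, D. and Ruszczyński, A. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14, 2003.

Duchi, J. C. and Namkoong, H. Robust stochastic optimization: learning the tails. Manuscript, n.d.

Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49, 2021.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56, 2009.

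Jiang, N. and Xie, W. ALSO-X and ALSO-X+: better convex approximations for chance constrained programs. *Operations Research*, 70, 2022.

Kearns, M. and Li, M. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22, 1993.

Kumar, R. and Sivakumar, D. Proofs, codes, and polynomial-time reducibilities. In *IEEE Conference on Computational Complexity*, 1999.

Levy, D., Carmon, Y., Duchi, J. C., and Sidford, A. Large-scale methods for distributionally robust optimization. In *NeurIPS*, 2020.

Li, Y. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

Müller, A., Scarsini, M., Tsetlin, I., and Winkler, R. L. Between first- and second-order stochastic dominance. *Management Science*, 63, 2017.

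Nemirovski, A. and Shapiro, A. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17, 2006.

Parvaresh, F. and Vardy, A. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*, 2005.

Shoup, V. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

Strassen, V. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

Ta-Shma, A. and Zuckerman, D. Extractor codes. *IEEE Transactions on Information Theory*, 50, 2004.
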